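# Sharp bounds on the number and precision of virtual coordinates in bounded-rate guiding vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinating guiding vector fields of Yao, de Marina, Sun and Cao steer a robot to a $k$-dimensional manifold by appending $k$ virtual coordinates to its position. We determine i) how far this number can be lowered, and ii) what lowering it costs in precision. We consider compact connected embedded manifolds without boundary. A design must have a $k$-dimensional steady-state set, a continuous reference point on that set, and steady-state virtual velocities bounded by a multiple of the physical velocity.

Such designs exist only for aspherical manifolds. For these, when $k\ge2$, two virtual coordinates suffice if and only if the fundamental group is left-orderable. Otherwise exactly three are needed, and this case occurs in every dimension $k\ge3$.

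Precision is measured by the separation between steady states that lie over the same position and are reachable within travel distance $R$. On the $k$-torus with $2\le m\le k$ virtual coordinates, the best separation has exact order $R^{1-k/m}$. On every aspherical manifold with $k\ge2$ and left-orderable fundamental group, and for every $m\ge2$, the infimum of its exponential decay rates is the volume entropy divided by $m$. A separation that does not decay requires $m\ge k$.

## I. Introduction

A team of robots can be coordinated on a path or surface only if each robot keeps track of where it is along that set. In [1], each robot stores the parameters of the set as *virtual coordinates*. These coordinates remove the singular points of the guiding vector field, and they are also the variables on which the robots reach consensus. A path uses one and a surface uses two. The extension to higher dimensions proposed in [1] uses one per parameter.

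A basic question is whether this count belongs to the task or only to the design. This paper answers the question for compact embedded manifolds while retaining an important feature of [1]: in steady state, the virtual coordinates move at bounded rates.

### A. Related work

The domain of attraction of a compact asymptotically stable submanifold has the topology of a tubular neighborhood [2]. The consequences for path following are studied in [3]. One virtual coordinate removes this obstruction for paths [4], and the same construction underlies recent designs [5], [6]. For a $k$-dimensional manifold, the smallest count we know of in this literature is the count $k$ of [1].

The closest mathematical result is Farrell's theorem [7] (see also [8], [9]). It states that the universal cover of $\mathcal M$ embeds in $\mathcal M\times\mathbb R$ over $\mathcal M$ exactly when $\pi_1(\mathcal M)$ is left-orderable. Our two-coordinate design adds a distance function to an embedding of this kind. Our lower bound concerns $\mathcal M\times\mathbb R^2$, whose fibers carry no order, so Farrell's argument does not apply. We recover an order at infinity, using the Nielsen–Thurston ordering of arcs on a surface [10].

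Finite covers that embed in $\mathcal M\times\mathbb R^2$ are characterized by braid monodromy [11], and braids with infinitely many strands are studied in [12], [13]. Our three-coordinate design uses such braids, together with the standard insertion of Brunnian braids (see [14]). Its first inductive step parallels the lifting of odd-order permutation groups to a quotient of the braid group in [15].

### B. Contributions

There are two main contributions, both for the class of designs specified in Problem 1.

1. We prove that on a manifold of dimension at least three, a bounded-rate design with two virtual coordinates forces the fundamental group to be left-orderable (Theorem 1). Matching constructions then give the exact minimum for every compact connected embedded manifold without boundary (Theorem 2).
2. We determine the precision required of $m\ge2$ virtual coordinates. An elementary packing argument gives a bound. We show that it is attained up to a constant on $k$-tori when $m\le k$ (Theorem 3). It also gives the right exponent on all aspherical manifolds of dimension at least two with left-orderable fundamental group (Theorem 4).

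The vector fields are obtained by an existence argument, not in closed form.

Section II collects preliminaries. Section III treats the number of virtual coordinates and Section IV their precision. Section V returns to multi-robot coordination, and Section VI concludes the paper. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $t_+=\max\{t,0\}$. A map is *proper* if preimages of compact sets are compact. The superscript $[i]$ refers to Robot $i$. The following assumption holds throughout.

**Assumption 1.** The desired set $\mathcal M\subset\mathbb R^n$ is a compact connected smooth embedded submanifold without boundary, of dimension $k\ge1$.

### B. Coverings and orderable groups

Let $p:X\to\mathcal M$ be the universal cover, with the pulled-back Riemannian metric. Its deck group $\Gamma\cong\pi_1(\mathcal M)$ acts by isometries, and the orbits are the *fibers* $p^{-1}(x)$. The manifold is *aspherical* if $X$ is contractible. In that case $\Gamma$ is infinite and torsion-free.

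Fix $o\in X$ and put $\rho(w)=\operatorname{dist}(o,w)$. This function is proper and $1$-Lipschitz. Define
$$\nu(R)=\#\{g\in\Gamma:\rho(go)\le R\},\qquad \lambda=\lim_{R\to\infty}\frac{\log\nu(R)}{R}.$$
The limit $\lambda$ exists and is the *volume entropy* [16]. Every fiber has at most $\nu(R+\operatorname{diam}\mathcal M)$ points with $\rho\le R$, where the diameter is intrinsic.

The group $\Gamma$ is *left-orderable* if $\Gamma=P\sqcup\{1\}\sqcup P^{-1}$ for some $P$ with $PP\subset P$. Each fiber is then linearly ordered by setting $w'\prec w$ when $w\in Pw'$. We use two standard facts [9]:

- A group acting faithfully by order-preserving bijections of a linearly ordered set is left-orderable.
- The fundamental group of every closed aspherical surface is left-orderable.

### C. Guiding vector fields with virtual coordinates

Given a parametrization $f:\mathbb R^k\to\mathcal M$, the design of [1] has state $(x,w)\in\mathbb R^{n+k}$. It drives this state to the set $\{(f(w),w)\}$, and at each instant the robot pursues the reference point $(f(w),w)$. If the smallest singular value of $df$ is bounded below, then $\|\dot w\|\le C\|\dot x\|$ on that set. This holds for the tori used in [1].

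## III. The number of virtual coordinates

### A. Mathematical problem formulation

We keep these properties but allow any number $m$ of virtual coordinates. The generalized coordinate is $\xi=(x,z)\in\mathbb R^n\times\mathbb R^m$.

**Problem 1** (Bounded-rate navigation). Find a properly embedded smooth $k$-dimensional submanifold $\mathcal A\subset\mathcal M\times\mathbb R^m$ without boundary, and a continuous map $r:\mathbb R^{n+m}\to\mathcal A$, that meet three objectives.

1. **(Bounded rates)** There is a constant $C$ such that $\|\dot z\|\le C\|\dot x\|$ for every vector $(\dot x,\dot z)$ tangent to $\mathcal A$.
2. **(Reference point)** $r(\xi)=\xi$ for $\xi\in\mathcal A$.
3. **(Global convergence)** Every bounded smooth vector field on $\mathcal A$ extends to a smooth field on $\mathbb R^{n+m}$ with no zeros outside $\mathcal A$, all of whose trajectories exist for $t\ge0$ and satisfy $\|\xi(t)-r(\xi(t))\|\to0$.

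Let $m^*(\mathcal M)$ be the least $m$ for which Problem 1 is solvable, or $\infty$ if there is none.

*Remark 1.* The lower bounds use only Objective 1 and the contractibility of $\mathcal A$, which follows from Objective 2. Contractibility also has a dynamical source. Suppose a forward complete smooth field leaves $\mathcal A$ invariant and carries each compact set into a fixed neighborhood that retracts onto $\mathcal A$. Any sphere in $\mathcal A$ bounds a disk in $\mathbb R^{n+m}$. Flowing this disk and retracting it shows that the sphere is null-homotopic in $\mathcal A$.

### B. Reduction to encoders

An *encoder* is a proper Lipschitz map $h:X\to\mathbb R^m$ that is injective on every fiber. Its *graph* is the image of $F=(p,h)$.

**Proposition 1.**

(a) *If Problem 1 is solvable, then $\mathcal M$ is aspherical, $\mathcal A$ is the graph of a smooth encoder, and $m\ge\min\{k,2\}$.*

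(b) *Let $\mathcal M$ be aspherical and $k,m\ge2$. Any encoder can be replaced by a smooth one, with distances between the values at points of a common fiber reduced by at most a factor of two, whose graph solves Problem 1. Moreover, there is a diffeomorphism $\Psi:X\times\mathbb R^{n+m-k}\to\mathbb R^{n+m}$ such that, for $\|\phi\|\le1$,*
$$\|\Psi(w,\phi)-F(w)\|\le\|\phi\|,\quad \|\partial_w(\Psi-F)\|\le\|\phi\|,\quad \|\partial_\phi\Psi\|\le1.\tag{1}$$

*Proof.* See Appendix A. ∎

### C. The lower bound and the exact count

**Theorem 1** (Obstruction to two virtual coordinates). *Let $k\ge3$. If Problem 1 is solvable with $m=2$, then $\pi_1(\mathcal M)$ is left-orderable.*

*Proof.* See Appendix B. ∎

*Remark 2.* As the robot travels around a loop, the virtual states over its position trace a braid with infinitely many strands. Bounded rates allow the surrounding points of the plane to be carried along with this braid. For general infinite braids this is impossible [13]. The assumption $k\ge3$ allows the distant part of the plane to be unrolled into a strip, where arcs can be ordered.

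**Theorem 2** (Exact number of virtual coordinates). *Under Assumption 1,*
$$m^*(\mathcal M)=\begin{cases}1,&k=1,\\ 2,&k\ge2,\ \mathcal M\text{ aspherical},\ \Gamma\text{ left-orderable},\\ 3,&\mathcal M\text{ aspherical},\ \Gamma\text{ not left-orderable},\\ \infty,&\mathcal M\text{ not aspherical}.\end{cases}$$

*Proof.* See Appendix C. ∎

Among aspherical manifolds, the count $k$ of [1] is therefore minimal for curves and surfaces. It is minimal for $k=3$ exactly when $\Gamma$ is not left-orderable, and it is never minimal for $k\ge4$.

**Example 1** (Three coordinates are needed). The Hantzsche–Wendt manifold is the quotient of $\mathbb R^3$ by the group generated by
$$u(w)=(w_1+\tfrac12,\ \tfrac12-w_2,\ -w_3),\qquad v(w)=(-w_1,\ w_2+\tfrac12,\ \tfrac12-w_3).$$
This group is well known not to be left-orderable. Indeed, for any $i,j\in\{\pm1\}$, the elements $(u^iv^j)^2$ and $(v^ju^i)^2$ are the translations by $(0,0,-1)$ and $(0,0,1)$. Choosing the signs so that $u^i,v^j\in P$ would give $1\in P$.

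Hence the product of this manifold with a $(k-3)$-torus needs three virtual coordinates, in any embedding. The $k$-torus, which covers it four times, needs only two.

*Remark 3.* The last case of Theorem 2 is consistent with the sphere example in [1], whose parametrization is singular at the poles and violates Objective 1. Embeddedness also matters. The immersion $f(w)=((\|w\|^2-1)w,\ ww^\top)$ identifies antipodal points of the unit sphere of $\mathbb R^k$. By the Borsuk–Ulam theorem, a continuous $h:\mathbb R^k\to\mathbb R^m$ can make $(f,h)$ injective only if $m\ge k$.

## IV. The precision of virtual coordinates

### A. Resolution and the packing bound

Steady states over the same position correspond to different parameter values, for example different numbers of completed laps. The consensus term of [1] must tell them apart. For a solution of Problem 1 with encoder $h$, define the *resolution*
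$$\delta(R)=\inf\{\|h(w)-h(w')\|:\ w\ne w',\ p(w)=p(w'),\ \rho(w),\rho(w')\le R\}.$$
Here $R$ bounds the physical distance traveled from the state $o$.

The $\nu(R)$ values $h(go)$ with $\rho(go)\le R$ are $\delta(R)$-separated and lie in a ball of radius $CR$. Comparing volumes gives
$$\nu(R)\le\left(1+\frac{2CR}{\delta(R)}\right)^m.\tag{2}$$

**Corollary 1** (Fixed precision). *If a solution of Problem 1 has $\inf_R\delta(R)>0$, then $m\ge k$ and $\Gamma$ has a nilpotent subgroup of finite index.*

*Proof.* By (2) and the Švarc–Milnor lemma, $\Gamma$ has polynomial growth of degree at most $m$. Gromov's theorem [17] gives a nilpotent subgroup of finite index. This subgroup is the fundamental group of a closed aspherical $k$-manifold, so its Hirsch length is $k$. The growth degree of a finitely generated nilpotent group is at least its Hirsch length [18]. ∎

### B. Attaining the bound

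Inequality (2) concerns a single fiber. To attain it, the virtual states must stay well packed for every position of the robot, although they move relative to one another. The next lemma turns bounded crowding into separation. The order on the fibers decides on which side two states pass each other.

**Lemma 1** (Spreading). *Let $\Gamma$ be left-orderable. Let $h^0=(a,b):X\to\mathbb R\times\mathbb R^{m-1}$ be proper and Lipschitz, with $a$ nondecreasing on each fiber. Let $\mu:X\to(0,1]$ be Lipschitz. Suppose that, for each $x\in\mathcal M$, no point lies in more than $K$ of the closed balls with center $h^0(w)$ and radius $\mu(w)$, $w\in p^{-1}(x)$. Then there is an encoder $h$ with*
$$\|h(w)-h(w')\|\ge\frac{\mu(w')}{4K}\qquad\text{whenever }w'\prec w.$$

*Proof.* See Appendix D. ∎

**Theorem 3** (Optimal resolution on tori). *Let $\mathcal M$ be diffeomorphic to the $k$-torus and let $2\le m\le k$. Every solution of Problem 1 has $\delta(R)=O(R^{1-k/m})$ as $R\to\infty$. Some solution has $\delta(R)\ge cR^{1-k/m}$ for all $R\ge1$, with $c>0$.*

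*Proof.* See Appendix E. ∎

**Theorem 4** (Optimal decay exponent). *Let $\mathcal M$ be aspherical with left-orderable fundamental group, and let $k,m\ge2$. Every solution of Problem 1 has*
$$\delta(R)\le e^{-\lambda R/m+o(R)}.$$
*For every $\kappa>\lambda/m$, some solution has $\delta(R)\ge ce^{-\kappa R}$ for all $R$, with $c>0$.*

*Proof.* See Appendix F. ∎

**Example 2.** On the $3$-torus, three virtual coordinates give constant resolution, two give at best order $R^{-1/2}$, and one is impossible. On an orientable surface of genus at least two, $\lambda>0$. There the resolution decays exponentially for every finite $m$, and the infimum of the decay exponents is $\lambda/m$ for each $m\ge2$.

## V. Extending the vector fields to distributed motion coordination

The reduced designs still achieve the three objectives of [1, Problem 2]. Let $N$ robots communicate over a connected undirected graph with neighbor sets $\mathcal N_i$. Fix a desired parametric velocity $\dot w^*\in\mathbb R^k$ and desired differences $\Delta^{[i,j]}=w^{[i]*}-w^{[j]*}$.

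**Corollary 2** (Motion coordination). *Suppose each $\mathcal M^{[i]}$ satisfies Assumption 1 and is parametrized by a smooth covering map $f^{[i]}:\mathbb R^k\to\mathcal M^{[i]}$. There are smooth distributed guiding vector fields in which Robot $i$ has $m^*(\mathcal M^{[i]})\le3$ virtual coordinates and computes its parameter $w^{[i]}$ from its own state. From every initial state,*
$$x^{[i]}-f^{[i]}(w^{[i]})\to0,\qquad w^{[i]}-w^{[j]}\to\Delta^{[i,j]},\qquad \dot w^{[i]}\to\dot w^*$$
*exponentially, with constants depending on the initial state. If each $df^{[i]}$ is bounded, then all physical and virtual velocities are bounded along each trajectory.*

*Proof.* Take $p=f^{[i]}$ and write $\xi^{[i]}=\Psi^{[i]}(w^{[i]},\phi^{[i]})$, using Proposition 1 (or Appendix C if $k=1$). In these global coordinates set
$$\dot\phi^{[i]}=-\phi^{[i]},\qquad \dot w^{[i]}=\dot w^*-\sum_{j\in\mathcal N_i}\big(w^{[i]}-w^{[j]}-\Delta^{[i,j]}\big).$$
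The second equation is linear consensus on a connected graph. The remaining claims follow from (1), which applies after a finite time. ∎

*Remark 4.* The saving is in the controller state. Neighbors still exchange the $k$ computed parameters.

## VI. Conclusion and future work

For designs as in Problem 1, the number of virtual coordinates is governed by the fundamental group. On an aspherical manifold of dimension at least two, it is two in the left-orderable case and three otherwise. Using fewer than $k$ always costs precision, and we have found that cost on tori and, at exponential scale, in the whole left-orderable case.

Three questions are left open here: i) whether Theorem 4 holds for $m\ge3$ without orderability; ii) whether Theorem 3 survives a bound on the second derivatives of the encoder; iii) what gains are needed away from $\mathcal A$, where our construction gives no uniform bound.

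## Appendix A: Proof of Proposition 1

*(a)* By Objective 1, the projection $\mathcal A\to\mathcal M$ is a local diffeomorphism. The metric it pulls back is comparable to the metric induced from $\mathbb R^{n+m}$, which is complete because $\mathcal A$ is closed. Hence the projection is a covering.

As a retract of $\mathbb R^{n+m}$, the manifold $\mathcal A$ is contractible, so it is the universal cover. The function $h=z|_{\mathcal A}$ is Lipschitz and injective on fibers. It is proper because $\mathcal M$ is compact. Since $\Gamma\neq\{1\}$, we have $m\ge1$.

Suppose $k\ge2$ and $m=1$. A contractible manifold of dimension at least two without boundary has one end. So the proper function $h$ attains a global extremum, say a minimum at $w_0$. For $g\ne1$, the function $h(gw)-h(w)$ is nonnegative at $w_0$ and nonpositive at $g^{-1}w_0$. It must vanish somewhere, which contradicts injectivity on fibers.

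*(b) Smoothing.* For a continuous proper $h$ that is injective on fibers, put
$$s(w)=\min_{g\ne1}\|h(gw)-h(w)\|.\tag{3}$$
Locally, only finitely many $g$ compete in this minimum, so $s$ is positive and continuous. A perturbation of size less than $\min\{1,s/4\}$ preserves properness and reduces each distance within a fiber by at most half.

A Lipschitz function on a Riemannian manifold has smooth Lipschitz approximations within any positive continuous tolerance [19]. We may thus assume that $h$ is smooth. Then $F$ is a proper embedding, and its image $\mathcal A$ meets Objective 1.

*Global coordinates.* We use the simply connected case of Siebenmann's open collar theorem [20]:

> Let $W$ be a simply connected smooth manifold of dimension at least five, with one end and simply connected at infinity. If the inclusion of its possibly noncompact boundary is a homotopy equivalence, then $W$ is diffeomorphic to $\partial W\times[0,\infty)$.

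Since $n\ge k+1$, we have $q:=n+m-k\ge3$ and $n+m\ge5$. Choose a tubular neighborhood $\mathcal T\cong X\times D^q$ of $\mathcal A$ that is closed in $\mathbb R^{n+m}$. It is a product because $X$ is contractible. Let $W=\mathbb R^{n+m}\setminus\operatorname{int}\mathcal T$.

The boundary $\partial W\cong X\times S^{q-1}$ is simply connected. So is $W\simeq\mathbb R^{n+m}\setminus\mathcal A$, by general position. Excision gives $H_*(W,\partial W)=H_*(\mathbb R^{n+m},\mathcal T)=0$. Thus $\partial W\to W$ is a homotopy equivalence.

Given a compact $Z\subset W$, choose a closed ball $B$ containing $Z$ and every fiber of $\mathcal T$ that meets $Z$. A loop in $W\setminus B$ bounds a disk outside $B$, and this disk can be made disjoint from $\mathcal A$. Pushing it radially out of $\mathcal T$ places it in $W\setminus Z$. The same argument applies to paths joining two points. So $W$ has one end and is simply connected at infinity.

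Attaching the resulting collar to $\mathcal T$ gives a diffeomorphism $\Psi_0:X\times\mathbb R^q\to\mathbb R^{n+m}$ with $\Psi_0(w,0)=F(w)$.

*The vector field.* Choose a locally bounded $G\ge1$ on $X$ such that $\|\partial_\phi\Psi_0\|\le G$ and $\|\partial_w(\Psi_0-F)\|\le G\|\phi\|$ for $\|\phi\|\le1$. A locally finite sum of bump functions with small coefficients gives a smooth $\varepsilon>0$ with
$$\varepsilon+\|d\varepsilon\|\le1/G.\tag{4}$$
By the chain rule, $\Psi(w,\phi)=\Psi_0(w,\varepsilon(w)\phi)$ satisfies (1).

Put $r(\Psi(w,\phi))=F(w)$. Given a bounded smooth field $V$ on $\mathcal A\cong X$, extend it by $\dot w=V(w)$, $\dot\phi=-\phi$. This field is complete and has no zeros with $\phi\ne0$. Objective 3 follows from (1). ∎

## Appendix B: Proof of Theorem 1

By Proposition 1, $X$ is contractible and there is a smooth encoder $h:X\to\mathbb R^2$ with $\|dh\|\le C$.

*Step 1: Unrolling the plane.* Let $\omega$ be a smooth $1$-form on $\mathbb R^2$ equal to $d\arg$ outside the unit disk. The closed form $h^*d\omega$ has compact support. Since $k\ge3$, Poincaré duality gives
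$$H^2_c(X;\mathbb R)\cong H_{k-2}(X;\mathbb R)=0.$$
Hence $h^*d\omega=d\eta$ with $\eta$ compactly supported. The closed form $h^*\omega-\eta$ is exact. So, for some $r_0\ge1$, the argument of $h$ has a smooth real branch $\theta$ on $U=\{\|h\|>r_0\}$.

Put $H_t=(t,\infty)\times[-2,2]$ and
$$\ell=(\|h\|-r_0,\ \tanh\theta):U\to H_0.$$
Then $\|d\ell\|\le C$. The map $\ell$ is injective on fibers because it determines $h$. Thus $(p,\ell)$ is a proper embedding of $U$ into $\mathcal M\times H_0$. Call its image $Y$.

*Step 2: Transport along paths.* There are linear maps $\Lambda(x,y):T_x\mathcal M\to\mathbb R^2$, smooth in $(x,y)\in\mathcal M\times H_0$, such that:

- $\|\Lambda\|\le C$;
- $\Lambda=0$ where $|y_2|\ge3/2$;
- $\Lambda=d\ell\circ(dp)^{-1}$ on $Y$.

Indeed, near each of its points $Y$ is the graph of a single function $\sigma(x)$. Use $d\sigma$ there, use zero on the open complement of $Y$, and glue by a partition of unity.

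For a piecewise smooth path $\gamma$ of length $L$ in $\mathcal M$, solve $\dot y=\Lambda(\gamma,y)\dot\gamma$. Solutions move by at most $CL$. For $t\ge CL$, this gives an orientation-preserving embedding $T_\gamma:H_t\to H_{t-CL}$ that fixes the top and bottom edges. The transport preserves $Y$ and its complement, and on $Y$ it follows the lifts of $\gamma$.

Let $Q\subset H_0$ be the fiber of $Y$ over $p(o)$. It is infinite, with finitely many points in each set $\{y_1\le t\}$. Put $\Sigma_t=H_t\setminus Q$.

Each inclusion $\Sigma_t\to\Sigma_0$ is injective on $\pi_1$, since filling in the punctures with $y_1\le t$ turns it into a homotopy equivalence. For a loop $\gamma$ at $p(o)$ and $t\ge2CL$, the map $T_\gamma:\Sigma_t\to\Sigma_{t-CL}$ is also injective on $\pi_1$. This is because following it by the reverse transport gives the inclusion into $\Sigma_0$.

*Step 3: Ordering the crossings.* A *crossing* of $\Sigma_t$ is a path from its top edge to its bottom edge. Homotopies of crossings may slide the endpoints along the edges.

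Fix a lift of the top edge in the universal cover of $\Sigma_t$. Homotopy classes of crossings then correspond bijectively to lifts of the bottom edge. The universal cover is homeomorphic to a closed disk with a closed subset of its boundary removed, so its boundary components are cyclically ordered. Cutting this cyclic order at the chosen top edge orders the classes of crossings linearly, as in [10].

Consider an orientation-preserving embedding $\Sigma_t\to\Sigma_0$ that fixes the edges and is injective on $\pi_1$. It lifts to an embedding of universal covers. This lift sends distinct lifts of an edge into distinct lifts, because each lift contains exactly one point over a given point of the edge. The cyclic order of three boundary components can be read at the center of an embedded tripod joining them, so it is preserved. The embedding therefore induces a strictly increasing map on classes of crossings.

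Apply this to both the inclusion and $T_\gamma$. For crossings $\alpha,\alpha'$ of $\Sigma_t$ with $t\ge2CL$, and with classes taken in $\Sigma_0$, we obtain
$$[\alpha]\le[\alpha']\iff[T_\gamma\alpha]\le[T_\gamma\alpha'].\tag{5}$$

*Step 4: An action at infinity.* Call a sequence $(\alpha_j)$ of crossings *escaping* if each $\Sigma_t$ contains all but finitely many of its terms. Fix a nonprincipal ultrafilter on $\mathbb N$. Identify two escaping sequences if their classes in $\Sigma_0$ agree on a set of indices in the ultrafilter, and compare sequences in the same way. The result is a linearly ordered set $\mathcal O$.

By (5), each loop $\gamma$ induces an order-preserving map of $\mathcal O$. Homotopic loops are joined by a piecewise smooth homotopy through loops of bounded length. For large $t$, their transports $\Sigma_t\to\Sigma_0$ are therefore homotopic relative to the edges, and they induce the same map of $\mathcal O$. Transport respects concatenation, so $\pi_1(\mathcal M)$ acts on $\mathcal O$ by order-preserving bijections.

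It remains to prove that the action is faithful. Let $[\gamma]\ne1$. No lift of $\gamma$ to $X$ is closed, so $T_\gamma y\ne y$ for all distant $y\in Q$. Choose $y_j\in Q$ tending to infinity. Choose escaping sequences $(\alpha_j)$ and $(\alpha_j')$ such that $\alpha'_j$ is $\alpha_j$ with one small detour around $y_j$ inserted.

In $H_1(\Sigma_0,\partial\Sigma_0)$, the difference $\alpha'_j-\alpha_j$ is the class of a small circle around $y_j$. The difference $T_\gamma\alpha_j'-T_\gamma\alpha_j$ is the class of a small circle around $T_\gamma y_j$. Winding numbers distinguish these circles in $H_1(\Sigma_0)$, and this group injects into the relative group because the edges are contractible. Thus $\gamma$ cannot fix both elements of $\mathcal O$.

The action is faithful, so $\pi_1(\mathcal M)$ is left-orderable. ∎

## Appendix C: Proof of Theorem 2

The lower bounds follow from Proposition 1(a) and Theorem 1, since an aspherical manifold with a non-orderable group has $k\ge3$.

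For $k=1$, let $p:\mathbb R\to\mathcal M$ be the arc-length parametrization. Then $\Psi(w,\phi)=(p(w)+\phi,w)$ satisfies (1) and solves Problem 1 as in Appendix A. For $k\ge2$ it suffices to construct encoders.

### 1) Left-orderable groups

Fix $\tau>\lambda$ and put
$$a(w)=\sum_{w'\preceq w}e^{-\tau\rho(w')}=\sum_{g\in P\cup\{1\}}e^{-\tau\rho(g^{-1}w)}.\tag{6}$$
This sum is bounded uniformly in $w$. Its logarithm is $\tau$-Lipschitz, so $a$ is Lipschitz. Moreover,
$$a(w)-a(w')\ge e^{-\tau\rho(w)}\qquad\text{if }w'\prec w.\tag{7}$$
Hence $(a,\rho)$ is an encoder with $m=2$.

### 2) General torsion-free groups

We first construct a continuous map $X\to\mathbb R^2$ that is injective on fibers. It need not be proper or Lipschitz.

For $S\subset\Gamma$, let $\mathcal C_S$ be the space of injections $S\to\mathbb R^2$ with the product topology. The group acts on $\mathcal C_\Gamma$ by $(gc)(s)=c(g^{-1}s)$. Fix $c_0\in\mathcal C_\Gamma$ placing the elements of $\Gamma$ at the positive integers of the horizontal axis.

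A *braid* from $c$ to $c'$ is a family $\beta=(\beta_S)$, indexed by finite $S$ and compatible with restriction, where $\beta_S$ is a path class in $\mathcal C_S$ from $c|_S$ to $c'|_S$. We write $*$ for concatenation and put $(g\beta)_S=g(\beta_{g^{-1}S})$.

*Step 1: Insertion.* A loop class $\zeta$ in $\mathcal C_S$ based at $c_0|_S$ is *Brunnian* if its restriction to each proper subset of $S$ is trivial. Such a class extends to a braid $\hat\zeta$ from $c_0$ to $c_0$ that is trivial on every finite $T\not\supset S$.

To see this, raise the points of $S$ vertically, perform $\zeta$ in the open upper half-plane, and lower them again. Keep all other points fixed. This is possible because configurations in the half-plane include into $\mathcal C_S$ by a homotopy equivalence. For the same reason, if $T\not\supset S$, the motion of $S\cap T$ contracts within the half-plane, away from the fixed points.

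*Step 2: Compatible braids.* We construct braids $\beta(g)$ from $c_0$ to $gc_0$ satisfying
$$\beta(gg')=\beta(g)*g\beta(g').\tag{8}$$
Start with arbitrary braids. For example, raise all points to distinct heights, slide them horizontally, and lower them. Then (8) holds on singletons.

Suppose (8) holds on all sets with fewer than $j$ elements. The stabilizer of a nonempty finite subset of $\Gamma$ is finite, hence trivial. After choosing one representative in each orbit of $j$-element sets, each such set is uniquely of the form $S=t_SS_0$ with $S_0$ a representative. Note that $t_{g^{-1}S}=g^{-1}t_S$. Put
$$\sigma_S=\beta(t_S)_S,\qquad \beta'(g)_S=\sigma_S*(g\sigma_{g^{-1}S})^{-1}.$$
The classes $\beta'(g)_S$ satisfy (8) by cancellation. On a proper subset $T\subset S$, the induction hypothesis shows that $\beta'(g)_S$ restricts to
$$\beta(t_S)_T*\big(g\beta(g^{-1}t_S)\big)_T^{-1}=\beta(g)_T.$$
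So $\zeta_S(g)=\beta'(g)_S*\beta(g)_S^{-1}$ is Brunnian.

Replace $\beta(g)$ by $\big(\prod_{|S|=j}\hat\zeta_S(g)\big)*\beta(g)$, with the product taken in a fixed order. On each finite $T$, only the finitely many factors with $S\subset T$ can be nontrivial, so this is a braid. It is unchanged on sets of size less than $j$, and it equals $\beta'(g)$ on sets of size $j$. Each component stabilizes as $j\to\infty$, and the limit satisfies (8).

*Step 3: Realization.* Enumerate $\Gamma$, and let $\mathcal C_j$ be the configuration space of its first $j$ elements. By [21], each map $\mathcal C_{j+1}\to\mathcal C_j$ is a fiber bundle, and $\pi_d(\mathcal C_j)=0$ for $d\ge2$. Two facts follow (compare [12]).

- Every braid is represented by a path in $\mathcal C_\Gamma$.
- For $d\ge2$, a map $\partial D^d\to\mathcal C_\Gamma$ that is null-homotopic in every $\mathcal C_j$ extends over $D^d$.

For both, suppose the required map into $\mathcal C_j$ has been chosen. Choose any such map into $\mathcal C_{j+1}$. Its projection is homotopic to the previous map relative to the boundary. Lifting this homotopy makes the two maps compatible, and induction gives a map into $\mathcal C_\Gamma$.

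Triangulate $\mathcal M$, lift the triangulation, and choose one vertex $v$ in each orbit. Define an equivariant map $J:X\to\mathcal C_\Gamma$, one orbit of simplices at a time. Put $J(gv)=gc_0$. Send an edge from $gv$ to $g'v'$ to a path representing $\beta(g)^{-1}*\beta(g')$. By (8), these classes are equivariant.

The boundary of each triangle has trivial class, so $J$ extends over the triangles. It extends over higher simplices because the $\mathcal C_j$ are aspherical. Now $h_0(w)=J(w)(1)$ is continuous, and $h_0(g^{-1}w)=J(w)(g)$. Hence $h_0$ is injective on fibers.

*Step 4: Bounded rates.* The map $(h_0,\rho)$ is proper. By the perturbation bound following (3), there is a smooth $h_1$ close to $h_0$ such that $(h_1,\rho)$ is injective on fibers. Choose a smooth positive function $\varepsilon(t)$ satisfying (4) for
$$G(t)=1+\max_{\rho\le t}\big(\|h_1\|+\|dh_1\|\big).$$
Then $(\varepsilon(\rho)h_1,\rho)$ is proper, Lipschitz and injective on fibers. It is an encoder with $m=3$. ∎

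## Appendix D: Proof of Lemma 1

For $w\in X$ and $y\in\mathbb R^m$, define
$$\Theta_w(y)=\sum_{w'\prec w}\big(\mu(w')-\|y-h^0(w')\|\big)_+.$$
The sum is locally finite because $h^0$ is proper. Near any $y$, at most $K$ terms are nonzero. Thus $\Theta_w$ is $K$-Lipschitz and $0\le\Theta_w\le K$. Put
$$\tilde a(w)=a(w)+\frac{\Theta_w(h^0(w))}{2K},\qquad h=(\tilde a,b).$$
The map $h$ is proper, since it differs from $h^0$ by a bounded amount. We also have
$$\Theta_w(h^0(w))=\sum_{g\in P^{-1}}\big(\mu(gw)-\|h^0(w)-h^0(gw)\|\big)_+.$$
Near any $w$, at most $K$ of these terms are nonzero. They share a Lipschitz constant because $\Gamma$ acts by isometries. So $h$ is Lipschitz.

Let $w'\prec w$. Put $y=h^0(w)$ and $y'=h^0(w')$, and write $\Delta$ for the value at $w$ minus the value at $w'$. Then $\Delta a\ge0$. The sum $\Theta_w(y')$ contains every term of $\Theta_{w'}(y')$, as well as the term $\mu(w')$. Therefore
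$$\Theta_w(y)\ge\Theta_w(y')-K\|y-y'\|\ge\Theta_{w'}(y')+\mu(w')-K(\Delta a+\|\Delta b\|).$$
It follows that
$$\Delta\tilde a\ge\frac{\mu(w')}{2K}+\frac{\Delta a}{2}-\frac{\|\Delta b\|}{2}.$$
Hence $2\|\Delta h\|\ge\Delta\tilde a+\|\Delta b\|\ge\mu(w')/(2K)$. ∎

## Appendix E: Proof of Theorem 3

Here $X=\mathbb R^k$, the group $\Gamma$ is a lattice, and the metric is comparable to the Euclidean one. So $\nu(R)$ has order $R^k$, and (2) gives the first claim.

For the second, we use a classical lattice from the geometry of numbers [22]. Embed the integers of a totally real number field of degree $k$ in $\mathbb R^k$ through its $k$ real embeddings. After a linear change of coordinates, $\Gamma$ is this lattice. The norm of a nonzero algebraic integer is a nonzero integer, so
$$|g_1g_2\cdots g_k|\ge1\qquad\text{for }g\in\Gamma\setminus\{0\}.\tag{9}$$
Take $P=\{g:g_1>0\}$ and
$$h^0(w)=\Big(w_1,\dots,w_{m-1},\ \max_{j\ge m}|w_j|\Big),\qquad \mu(w)=2^{-k}(1+\|w\|_\infty)^{1-k/m}.$$
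The first component of $h^0$ increases on fibers. Also $\|h^0(w)\|_\infty=\|w\|_\infty$, so $h^0$ is proper.

Assign to each $w$ a *type*, consisting of an index $j\ge m$ attaining the maximum and a sign with $|w_j|=\pm w_j$. There are at most $2k$ types.

Suppose $w,w'$ lie in one fiber, have the same type, and have intersecting balls in the sense of Lemma 1. Put $t=1+\min\{\|w\|_\infty,\|w'\|_\infty\}$. The two norms differ by at most $2$, so every coordinate of $g=w-w'$ has modulus at most $2t$. The coordinates with indices $1,\dots,m-1,j$ have modulus at most $2^{1-k}t^{1-k/m}$. Hence
$$|g_1\cdots g_k|\le\big(2^{1-k}t^{1-k/m}\big)^m(2t)^{k-m}=2^{k-km}<1.$$
By (9), $w=w'$. So Lemma 1 applies with $K=2k$, and Proposition 1(b) completes the proof. ∎

## Appendix F: Proof of Theorem 4

The first claim follows from (2) and $\nu(R)=e^{\lambda R+o(R)}$.

For the second, choose $\tau$ with $\lambda<\tau<m\kappa$. Take $a$ from (6) and put $\mu=e^{-\kappa\rho}$. We choose the remaining $m-1$ components at random.

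Cover $\mathcal M$ by finitely many connected, evenly covered open sets $U_1,\dots,U_l$, with a subordinate smooth partition of unity $\psi_i$. To each sheet over each $U_i$, assign an independent uniform random vector in $[0,1]^{m-1}$. Let $\eta_i(w)$ be the vector of the sheet over $U_i$ containing $w$, and put
$$b(w)=(\rho(w),0,\dots,0)+\sum_i\psi_i(p(w))\,\eta_i(w).$$
Then $h^0=(a,b)$ is proper and has a deterministic Lipschitz bound. The values of $b$ at distinct points of one fiber are independent. Each has density at most $l^{m-1}$, since some weight $\psi_i$ is at least $1/l$.

For each integer $R\ge1$, put $\epsilon=e^{-\kappa R}$ and fix an $\epsilon$-net of $\mathcal M$ with $O(\epsilon^{-k})$ points.

Suppose the balls of Lemma 1 at $K$ points $w_1,\dots,w_K$ of one fiber have a common point. Since $0\le b_1-\rho\le1$, the values $\rho(w_j)$ differ by at most $3$. Put $R=\lceil\max_j\rho(w_j)\rceil+1$, so that $\mu(w_j)\le e^{5\kappa}\epsilon$. Move the points along the lifts of a path of length at most $\epsilon$ to a net point. The following event then occurs, with a deterministic constant $C_1$ independent of $R$ and $K$:

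> $E_R$: over some net point, there are $K$ distinct points with $\rho\le R$ whose $h^0$-values are within $C_1\epsilon$ of one another.

We bound its probability. There are $O(\epsilon^{-k})$ choices of net point and $O(e^{\tau R})$ choices of the first point. By (7), there are $O(1+\epsilon e^{\tau R})$ choices for each further point with a close enough value of $a$. Given the first value of $b$, each further value is close enough with probability $O(\epsilon^{m-1})$, independently. Thus
$$\Pr(E_R)\le C_K\,e^{(k\kappa+\tau)R}\Big(e^{-(m-1)\kappa R}+e^{-(m\kappa-\tau)R}\Big)^{K-1}.$$
Both terms in parentheses decay exponentially. For a large fixed $K$, these probabilities are summable in $R$. By the Borel–Cantelli lemma, there is an outcome for which only finitely many $E_R$ occur.

For this outcome, $K$ balls can have a common point only when their values of $\rho$ lie below a fixed bound. Each fiber has a uniformly bounded number of such points. The hypothesis of Lemma 1 therefore holds after increasing $K$. That lemma and Proposition 1(b) give a solution with $\delta(R)\ge ce^{-\kappa R}$. ∎
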